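# Optimal Policy Generalization under Sample Selection Bias: The Exact Value of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials rarely enroll a representative sample. If enrollment probabilities differ between subjects by at most a factor $\kappa$, what is the best value that a policy can guarantee on the target population? We solve this problem for trials with any number $H$ of treatment stages. We characterize the populations compatible with the trial and compute an exactly optimal policy by a backward recursion. This policy generally randomizes, and we determine what randomization is worth. A benefit that deterministic policies can guarantee only up to bias $\kappa$ may be guaranteed by a randomized policy up to bias $\kappa^{2H+1}$, but no further. At a fixed bias, randomization can multiply a nonnegative guarantee by up to $(1+\sqrt\kappa)/2$, whatever the horizon. For nonnegative outcomes, it also largely removes the need to calibrate the bias: one policy is within a factor $(1+o(1))\ln\kappa/\ln\ln\kappa$ of optimal at all levels up to $\kappa$ simultaneously. All three bounds are tight, including their leading constants.

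## 1 Introduction

A treatment policy is usually derived from the participants of a trial and then applied to a different population. Hatt, Tschernutter and Feuerriegel [1] proposed to bound the unknown enrollment probabilities and to optimize the worst re-weighting of a policy score. This yields a performance guarantee without any data from the target population.

Two questions remain. First, what is the *best* guarantee, and which policy attains it? Re-weighting the observations as in distributionally robust optimization (DRO) lets the weights depend on the treatments that were drawn. Enrollment cannot depend on them, because it happens first. Second, what should be done when the size of the bias is unknown? The trial data say nothing about it.

In this paper, we answer both questions. We show that bounded selection is equivalent to a bounded martingale of weights that does not move when a treatment is drawn. Its dual is a benchmark that moves only when a treatment is drawn. This duality gives the sharp worst-case value of every policy, and a maximin policy that mixes at most two treatments at a time (Theorem 1). We then measure the distance between selection bias and DRO exactly. In the bias that can be tolerated, the gap is exponential in the horizon, with exponent $2H+1$ (Theorem 2). Even with one stage, a benefit that every deterministic policy loses at bias $2$ can survive any prescribed bias below $8$. In value, the gap does not grow with the horizon (Theorem 3). Finally, we find the asymptotically exact price of not knowing the bias (Theorem 4), and we give a finite-sample guarantee (Theorem 5).

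## 2 Preliminaries

This section fixes notation, states the problem, and reviews earlier work.

### 2.1 Setup

A subject has a trajectory $(X_1,T_1,\dots,X_H,T_H,X_{H+1})$. The covariates $X_t$ take values in standard Borel spaces, and the treatments $T_t$ in a finite set $\mathcal A$. We write $h_t=(x_1,a_1,\dots,a_{t-1},x_t)$ for a history. The outcome $Y=y(h_{H+1})$ lies in an interval $I=[y_-,y_+]$ with $y_-<y_+$. Higher outcomes are better, so losses enter with a negative sign. The setting of [1] is $H=1$.

A *policy* $\pi$ draws $T_t$ from $\pi_t(\cdot\mid h_t)$ using fresh randomness. It is *deterministic* if all these distributions are point masses. A finite lottery over policies, drawn separately for each subject, is again a policy [2].

Let $Z$ collect a subject's potential covariates $X_t(a_1,\dots,a_{t-1})$ under all treatment sequences, together with any unobserved traits. The target population is a law $\mathbb P$ of $Z$, and $V_{\mathrm{Target}}(\pi)$ is its mean outcome under $\pi$.

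### 2.2 Problem Formulation

Let $S\in\{0,1\}$ indicate enrollment, and let $\mathbb P_{\mathrm{Train}}=\mathbb P(\cdot\mid S=1)$.

**Assumption 1.** For some unknown $c>0$, we have $c/\kappa\le\mathbb P(S=1\mid Z)\le c$. Enrolled subjects are then treated according to a behavior policy with $e_t(a\mid h)>0$.

The trial identifies the law $p_1$ of $X_1$ and the transition kernels $p_{t+1}(dx\mid h_t,a_t)$ under $\mathbb P_{\mathrm{Train}}$. No Markov property is assumed. We write $\mathbb E^\pi$ for the expectation over trajectories generated by $p$ and $\pi$. A target population is *compatible* if it yields these kernels under some selection variable satisfying Assumption 1.

**Definition 1.** (Guarantee.) The guarantee $\underline V_\kappa(\pi)$ is the infimum of $V_{\mathrm{Target}}(\pi)$ over compatible populations. The optimal guarantees are

$$v(\kappa)=\sup_{\pi}\underline V_\kappa(\pi),\qquad v_{\det}(\kappa)=\sup_{\pi\text{ deterministic}}\underline V_\kappa(\pi).$$

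The objective of [1] is a self-normalized average of a score $\psi$ with weights in $[l,u]$. With $\kappa=u/l$, its population version is

$$\inf_{1\le R\le\kappa}\ \mathbb E_{\mathrm{Train}}[R\psi]\,/\,\mathbb E_{\mathrm{Train}}[R]. \tag{1}$$

In terms of their odds-ratio parameter $\Gamma$, we have $\kappa=\Gamma$ when $\mathbb P(S=1)=1/2$, and $\kappa\to\Gamma^2$ as $\mathbb P(S=1)\to0$.

Optimizing (1) can be far from optimizing the guarantee. Take a balanced trial with constant outcomes $Y(0)=1$ and $Y(1)=A$, where $1<A<\kappa$. If $\pi$ treats with probability $\theta$, the inverse propensity score is $2(1-\theta)$ or $2\theta A$ with equal probability. Then (1) is maximal at $\theta=1/(A+1)$. This policy has value below $2$, whereas always treating has value $A$ on every compatible population.

### 2.3 Related Work

**Bounded selection.** Assumption 1 is the model of Aronow and Lee [3]; see also [4]. The closest work on policies after [1] is by Lei, Sahoo and Wager [5]. They derive sharp optimal rules for one stage, deterministic policies, and a given target covariate distribution. Alvarez and Ferrando [6] obtain maximin multi-stage regimes for uncertainty sets that decompose across stages. A single enrollment decision does not decompose in this way.

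**Risk-averse control.** The quantity (1) is an expectile [7]. Our recursion for deterministic policies is the usual threshold method [8]. The conjugate of our recursion for randomized policies is an analogue of the risk-level recursion of Chow et al. [9] for conditional value-at-risk. Hau et al. [10] showed that the latter exchanges a minimum and a maximum and need not compute the static optimum; see also [11, 12]. Under selection bias, this exchange is valid. Our constructions borrow belief splitting [13], the dual game [14], and bi-martingales [15] from the theory of repeated games. Static and stagewise risk measures are compared in [16].

**Randomization under ambiguity.** It is well known that randomizing can hedge against ambiguity [17, 18, 19]. To our knowledge, the exact solution of the multi-stage selection problem and the tight bounds in Theorems 2–4 are new.

## 3 Optimal Generalization under Sample Selection Bias

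We first describe the compatible populations (Section 3.1) and solve the maximin problem (Section 3.2). We then compare randomized with deterministic policies (Section 3.3) and turn to the choice of $\kappa$ (Section 3.4).

### 3.1 Compatible Target Populations

A *weight process* consists of a number $w_0\in[1,\kappa]$ and measurable functions $w_t(h_t)\in[1,\kappa]$, $t=1,\dots,H+1$, such that

$$\int w_1\,dp_1=w_0,\qquad \int w_{t+1}(h,a,x)\,p_{t+1}(dx\mid h,a)=w_t(h)\quad\text{for all }h,a. \tag{2}$$

The right-hand side of the second equation does not depend on $a$.

**Proposition 1.** (Sharp identification.) A function $\pi\mapsto V(\pi)$ is the value function of a compatible population if and only if, for some weight process,

$$V(\pi)=\mathbb E^\pi[w_{H+1}Y]/w_0\quad\text{for all }\pi. \tag{3}$$

The proof is in Appendix A.1. In [1], selection may depend on $(X,T,Y)$. If the behavior policy is the same under both distributions, then $\mathbb E_{\mathrm{Train}}[R\mid X,T]$ does not depend on $T$. This is condition (2), so the same set of value functions results.

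### 3.2 The Sharp Guarantee and the Maximin Policy

Let $\varphi_\kappa(z)=\min(z,\kappa z)$, so that $wz\ge\varphi_\kappa(z)$ for $w\in[1,\kappa]$. We omit the subscript when it is clear.

A *benchmark process* for $\pi$ starts at a number $B_0=b\in I$ and consists of functions $B_t(h_t,a_t)\in I$ satisfying

$$\sum_a\pi_t(a\mid h_t)\,B_t(h_t,a)=B_{t-1},\qquad t=1,\dots,H.$$

It may ask more of one treatment and less of another, as long as the average is preserved.

**Lemma 1.** (Certificate.) Every weight process and benchmark process satisfy $\mathbb E^\pi[w_{H+1}B_H]=w_0b$. Consequently,

$$\underline V_\kappa(\pi)\ge b+\min\{0,\ \mathbb E^\pi\varphi(Y-B_H)\}.$$

The proof is in Appendix A.2. We find the best certificate by backward induction. To evaluate a given policy, let $\Lambda_t(h)=\{\pi_t(\cdot\mid h)\}$. To optimize, let $\Lambda_t(h)$ be the set of all distributions on $\mathcal A$. For $b\in I$, define

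$$
\begin{aligned}
W_{H+1}(h,b)&=\varphi(y(h)-b),\\
F_t(h,a,b)&=\int W_{t+1}((h,a,x),b)\,p_{t+1}(dx\mid h,a),\\
W_t(h,b)&=\max\Big\{\sum_a\lambda_aF_t(h,a,b_a):\ \lambda\in\Lambda_t(h),\ b_a\in I,\ \sum_a\lambda_ab_a=b\Big\},
\end{aligned}\tag{4}
$$

and set $W_0(b)=\int W_1(x,b)\,p_1(dx)$. When optimizing, $W_t(h,\cdot)$ is the concave envelope of $\max_aF_t(h,a,\cdot)$.

**Theorem 1.** (Sharp guarantee and maximin policy.) In both cases, $W_0$ has a unique root in $I$.

1. When evaluating $\pi$, the root is $\underline V_\kappa(\pi)$.
2. When optimizing, the root is $v(\kappa)$. It is attained by the policy that starts from $B_0=v(\kappa)$, draws $T_t$ from a maximizing $\lambda$ in (4) at $(h_t,B_{t-1})$, and sets $B_t=b_{T_t}$. This policy can be chosen to mix at most two treatments at each step.
3. There is a compatible population on which no policy has value above $v(\kappa)$.

The proof is in Appendix A.3. By part 3, even a decision-maker who is told the selection mechanism does no better in the worst case.

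Part 1 applies to any restricted class, such as logistic policies. It also shows which score makes (1) exact.

**Corollary 1.** (A sharp score.) For a benchmark process of $\pi$, let

$$\psi=b+(Y-B_H)\prod_{t=1}^H\frac{\pi_t(T_t\mid h_t)}{e_t(T_t\mid h_t)}.$$

Then (1) is at most $\underline V_\kappa(\pi)$. Equality holds for the maximizing benchmarks in (4), started at $b=\underline V_\kappa(\pi)$.

The proof is in Appendix A.4. For $H=1$, this is the doubly robust score with the outcome regressions replaced by the benchmarks $B_1(X,a)$. As with other dual bounds [20], poorly chosen benchmarks cost sharpness but not validity.

### 3.3 The Exact Value of Randomization

A deterministic policy cannot move its benchmark. By Theorem 1, its guarantee is therefore the root of $b\mapsto\mathbb E^\pi\varphi(Y-b)$. Hence $v_{\det}(\kappa)$ is the root of $G_0(b)=\max_\pi\mathbb E^\pi\varphi(Y-b)$. This function is computed by the ordinary recursion

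$$G_{H+1}(h,b)=\varphi(y(h)-b),\qquad G_t(h,b)=\max_a\int G_{t+1}((h,a,x),b)\,p_{t+1}(dx\mid h,a),$$

with $G_0(b)=\int G_1(x,b)\,p_1(dx)$.

Allowing randomized policies does not increase $G_0$. Thus $v_{\det}$ is also the optimal value of DRO over re-weighted trajectories, and the gap between $v$ and $v_{\det}$ is the gap between selection bias and DRO. We first measure it on the scale of the bias.

**Theorem 2.** (Tolerance to bias.) For every $H$-stage trial and every $\kappa\ge1$,

$$v(\kappa^{2H+1})\le v_{\det}(\kappa)\le v(\kappa).$$

The first inequality is tight. For every $H\ge1$, $\kappa>1$ and $1\le\kappa'<\kappa^{2H+1}$, there is a trial with two treatments and binary covariates in which $v_{\det}(\kappa)<0<v(\kappa')$.

The proof is in Appendix A.5. The *sensitivity value* of a conclusion is the amount of bias at which it breaks down [21]. Consider the conclusion that a policy's target value exceeds a given level. Theorem 2 says that randomization can cube the best sensitivity value in one stage, and that each further stage adds two to the exponent.

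Next, we fix the bias and compare values.

**Theorem 3.** (Gain in value.) Let $s=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For any number of stages and treatments,

$$v(\kappa)-v_{\det}(\kappa)\le s\,\min\{v(\kappa)-y_-,\ y_+-v(\kappa)\}.$$

In particular,

$$v(\kappa)\le\frac{1+\sqrt\kappa}{2}\,v_{\det}(\kappa)\quad\text{if }Y\ge0,\qquad |v_{\det}(\kappa)|\le\frac{2\sqrt\kappa}{1+\sqrt\kappa}\,|v(\kappa)|\quad\text{if }Y\le0.$$

Both constants are optimal for every $\kappa$, already with one stage, two treatments and one binary covariate.

The proof is in Appendix A.6. For $Y\ge0$, ignoring selection loses at most a factor $\kappa$, by (7) below. The best deterministic robust policy can still lose about $\sqrt\kappa/2$.

The extremal trials in Theorems 2 and 3 have rare, large outcomes. At the other extreme, randomization gains nothing for a binary outcome. In that case the functions $F_t(h,a,\cdot)$ are affine and ordered by success probability, so the usual trial-optimal policy is maximin. Section 5 gives an intermediate example.

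### 3.4 Calibration of $\kappa$

Suppose that we know only an upper limit $\kappa$ for the true bias level $\gamma$. Optimizing for $\kappa$ can be very conservative when $\gamma$ is small. We therefore ask for one policy that competes with the optimal policy at every level.

Let $C(\kappa)$ be the infimum of all $C$ such that every trial with $Y\ge0$ admits a policy $\pi$ with

$$\underline V_\gamma(\pi)\ge v(\gamma)/C\quad\text{for all }\gamma\in[1,\kappa].$$

**Theorem 4.** (Price of an unknown bias.) For every $\kappa\ge1$, we have $C(\kappa)\le1+\frac14\ln\kappa$. As $\kappa\to\infty$,

$$C(\kappa)=(1+o(1))\,\frac{\ln\kappa}{\ln\ln\kappa}.$$

The proof is in Appendix A.7. For example, one policy is within a factor $2.16$ of optimal at all levels up to $100$. Moreover, $1+\frac14\ln\kappa<(1+\sqrt\kappa)/2$ for all $\kappa>1$. In the worst case, *not knowing the bias costs less than not being allowed to randomize*.

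Both upper bounds use only lotteries over policies that are optimal at individual levels. They therefore also hold relative to a restricted policy class, provided that its optima are attained and lotteries are allowed.

## 4 Learning Maximin Policies

The recursion depends on the trial only through its kernels, so we can replace them by estimates.

**Algorithm 1.** (Benchmark recursion.)

1. Estimate the kernels by $\hat p$.
2. Run the optimizing recursion (4) with $\hat p$, and let $\hat v$ be the root of $W_0$.
3. For each new subject, set $B_0=\hat v$.
4. At stage $t$, take a maximizer $(\lambda,(b_a))$ at $(h_t,B_{t-1})$, draw $T_t\sim\lambda$, and set $B_t=b_{T_t}$.

Let $\hat\pi$ be the resulting policy. Let $P^\pi$ and $\hat P^\pi$ be the trajectory laws under $p$ and $\hat p$, and define

$$\rho^2=\sup_\pi\int\big(\sqrt{dP^\pi}-\sqrt{d\hat P^\pi}\big)^2.$$

**Theorem 5.** (Finite-sample guarantee.) Suppose that $I=[0,1]$.

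1. For any estimate $\hat p$, we have $\underline V_\kappa(\hat\pi)\ge v(\kappa)-5\sqrt\kappa\,\rho$.
2. Suppose that the trial kernels are Markov on $m$ states, and that $P^\pi(X_t=x,T_t=a)\le C_0\,P^e(X_t=x,T_t=a)$ for all $\pi,t,x,a$. With add-one estimates from $n$ independent trajectories,
$$\mathbb E\big[v(\kappa)-\underline V_\kappa(\hat\pi)\big]\le5\sqrt{\kappa\,C_0H|\mathcal A|m^2/n}.$$
If also $Y$ depends only on $X_{H+1}$, step 2 takes $O(H|\mathcal A|m^3)$ arithmetic operations.

The proof is in Appendix A.8. The comparison is with the global optimum over all policies, and the target population need not be Markov. We do not claim that the dependence on $H$ and $m$ is optimal.

## 5 A Worked Example

Consider a one-stage trial in which one third of the subjects are recognizable non-responders, with outcome $0$ under either treatment. For the others, a safe treatment gives outcome $3$. A risky treatment gives $9$ or $0$ with equal probability.

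For $\kappa\ge2$ and $b\in[0,3]$, the responders' concave envelope is $\frac92-\frac32b$. Thus $W_0(b)=3-b-\kappa b/3$. The maximin policy gives responders the safe treatment with probability $3/(3+\kappa)$.

| Policy | Guarantee | $\kappa=2$ | $\kappa=4$ | $\kappa=6$ |
|---|---|---|---|---|
| Always safe | $6/(2+\kappa)$ | 1.50 | 1.00 | 0.75 |
| Always risky | $9/(1+2\kappa)$ | 1.80 | 1.00 | 0.69 |
| Maximin | $9/(3+\kappa)$ | 1.80 | 1.29 | 1.00 |

The safe treatment does worst when responders are scarce in the target population. The risky treatment does worst when the responders for whom it fails are abundant. No population is worst for both, so mixing them helps. At $\kappa=4$, the guarantee rises by 29%.

## 6 Conclusion

Selection bias differs from DRO because enrollment precedes treatment. We have used this order of events to find the optimal guarantee and a policy that attains it. We have also determined how much randomization can add, both when the bias is known and when it is not. The tight constants concern the self-normalized model, in which only the ratio of enrollment probabilities is bounded. We have not treated minimax regret, and the size of the gains in real trials remains an empirical question.

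## A Mathematical Appendix

### A.1 Proof of Proposition 1

For $\mathbf a\in\mathcal A^H$, let $h_t(Z,\mathbf a)$ be the subject's potential history. Then

$$V_{\mathrm{Target}}(\pi)=\sum_{\mathbf a}\mathbb E\Big[y(h_{H+1}(Z,\mathbf a))\prod_{t=1}^H\pi_t(a_t\mid h_t(Z,\mathbf a))\Big]. \tag{5}$$

*Necessity.* Let $w=c/\mathbb P(S=1\mid Z)\in[1,\kappa]$ and $w_0=\mathbb E_{\mathrm{Train}}w$. By Bayes' rule, $d\mathbb P/d\mathbb P_{\mathrm{Train}}=w/w_0$. Put

$$w_t(h)=\mathbb E_{\mathrm{Train}}[w\mid h_t(Z,\mathbf a)=h],$$

where $\mathbf a$ extends the treatments recorded in $h$. The tower property gives (2) almost everywhere. Proceeding forward in $t$, we redefine $w_{t+1}(h,a,\cdot)=w_t(h)$ wherever (2) fails. This changes only null sets. Changing measure in (5) and conditioning each term on its potential history gives (3).

*Sufficiency.* The case $\kappa=1$ is immediate. For $\kappa>1$, let $\beta_t=(w_t-1)/(\kappa-1)$. We construct $\mathbb P_{\mathrm{Train}}$ with a hidden trait $U\in\{1,\kappa\}$ that equals $\kappa$ with probability $\beta_0$. Given $U$, generate the finite tree of potential covariates, conditionally independently across branches, from the kernels

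$$\frac{\beta_{t+1}}{\beta_t}\,p_{t+1}\quad\text{if }U=\kappa,\qquad\frac{1-\beta_{t+1}}{1-\beta_t}\,p_{t+1}\quad\text{if }U=1.$$

These are probability kernels by (2). Where a denominator vanishes, use $p_{t+1}$.

Fix $\mathbf a$. The ratios telescope, so relative to the law generated by $p$, the history $h_t(Z,\mathbf a)$ has sub-density $\beta_t$ on $\{U=\kappa\}$ and $1-\beta_t$ on $\{U=1\}$. Hence its law is the one generated by $p$, and $\mathbb E_{\mathrm{Train}}[U\mid h_t(Z,\mathbf a)]=w_t$.

Now set $d\mathbb P=(U/w_0)\,d\mathbb P_{\mathrm{Train}}$ and $\mathbb P(S=1\mid Z)=1/U$. This population is compatible, and (5) gives (3). ∎

### A.2 Proof of Lemma 1

Condition (2) gives $\mathbb E^\pi[w_{t+1}B_t\mid h_t,T_t]=w_tB_t$. The benchmark condition gives $\mathbb E^\pi[w_tB_t\mid h_t]=w_tB_{t-1}$. Iterating yields $\mathbb E^\pi[w_{H+1}B_H]=w_0b$. Therefore

$$\mathbb E^\pi[w_{H+1}Y]=w_0b+\mathbb E^\pi[w_{H+1}(Y-B_H)]\ge w_0b+\mathbb E^\pi\varphi(Y-B_H).$$

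Divide by $w_0\ge1$ and apply Proposition 1. ∎

### A.3 Proof of Theorem 1

*Regularity.* Let $\mathcal C$ be the set of concave functions on $I$ whose difference quotients lie in $[-\kappa,-1]$. It contains $W_{H+1}(h,\cdot)$ and is closed under averaging. We check that the maximization in (4) also preserves it.

For concavity, mix two feasible solutions by averaging $\lambda_a$ and $\lambda_ab_a$, and use the concavity of each $F_t(h,a,\cdot)$. For the slopes, let $b<b'$. The benchmarks of a feasible solution for $b$ can be raised within $I$ until their mean is $b'$. This lowers the objective by at most $\kappa(b'-b)$. Conversely, lowering a solution for $b'$ to mean $b$ raises the objective by at least $b'-b$.

Thus all functions in (4) belong to $\mathcal C$. The maxima are over compact sets. The values are measurable, and maximizers can be chosen measurably, by the measurable maximum theorem [22, Theorem 18.19].

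A benchmark at an endpoint of $I$ cannot move, so $W_0(y_-)\ge0\ge W_0(y_+)$. Hence $W_0$ has a unique root $b^*$.

*Lower bound.* Start at $B_0=b^*$ and follow the maximizers. Since $B_{t-1}$ is a function of the history, this defines a policy $\pi^*$ and a benchmark process. In the evaluation case, $\pi^*=\pi$. The process $W_t(h_t,B_{t-1})$ is a martingale under $\pi^*$, so

$$\mathbb E^{\pi^*}\varphi(Y-B_H)=W_0(b^*)=0.$$

Lemma 1 gives $\underline V_\kappa(\pi^*)\ge b^*$.

In the optimization case, fix the maximizing $b_a$. What remains of (4) is a linear program in $\lambda\ge0$ with two equality constraints. It has an optimal solution with at most two nonzero entries.

*A splitting step.* For $f\in\mathcal C$ and $w\in[1,\kappa]$, let $f^*(w)=\max_{b\in I}\{f(b)+wb\}$. Suppose that $f=\int f_x\,p(dx)$ with $f_x\in\mathcal C$. We claim that there is a measurable $w(x)\in[1,\kappa]$ with

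$$\int w(x)\,p(dx)=w,\qquad\int f_x^*(w(x))\,p(dx)=f^*(w). \tag{6}$$

Let $b$ be the smallest maximizer defining $f^*(w)$. Let $\ell_x$ and $r_x$ be the negatives of the left and right derivatives of $f_x$ at $b$. Use $\ell_x=1$ if $b=y_-$, and $r_x=\kappa$ if $b=y_+$. For $w'\in[1,\kappa]$, the point $b$ attains $f_x^*(w')$ exactly when $\ell_x\le w'\le r_x$.

The same criterion for $f$, together with dominated convergence, gives $\int\ell_x\,dp\le w\le\int r_x\,dp$. So $w(x)=\theta\ell_x+(1-\theta)r_x$ has mean $w$ for some $\theta\in[0,1]$. Integrating $f_x^*(w(x))=f_x(b)+w(x)b$ proves (6). With the smallest such $\theta$, the construction is measurable in any additional parameters.

*Upper bound.* Directly from (4),

$$W_{H+1}^*(h,w)=w\,y(h),\qquad W_t^*(h,w)=\max_{\lambda\in\Lambda_t(h)}\sum_a\lambda_aF_t^*(h,a,w).$$

Choose $w_0\in[1,\kappa]$ such that $-w_0$ is a supergradient of $W_0$ at $b^*$. Then $W_0^*(w_0)=w_0b^*$. Apply (6) to $W_0$, and then successively to each $F_t(h,a,\cdot)$ with weight $w_t(h)$. This produces a weight process.

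Under every policy with $\pi_t(\cdot\mid h)\in\Lambda_t(h)$, the process $W_t^*(h_t,w_t)$ is a supermartingale. It starts at $w_0b^*$ and ends at $w_{H+1}Y$. By Proposition 1, all these policies have value at most $b^*$ on one compatible population. Together with the lower bound, this proves all three parts. ∎

### A.4 Proof of Corollary 1

Take $R=w_{H+1}$ for a weight process. Then $\mathbb E_{\mathrm{Train}}R=w_0$. Importance weighting and Lemma 1 give

$$\mathbb E_{\mathrm{Train}}[R\psi]=w_0b+\mathbb E^\pi[w_{H+1}(Y-B_H)]=\mathbb E^\pi[w_{H+1}Y].$$

Hence (1) is at most $\underline V_\kappa(\pi)$.

For the maximizing benchmarks with $b=\underline V_\kappa(\pi)$, positive homogeneity of $\varphi$ gives $\mathbb E_{\mathrm{Train}}\varphi(\psi-b)=\mathbb E^\pi\varphi(Y-B_H)=0$. Thus $\mathbb E_{\mathrm{Train}}[R(\psi-b)]\ge0$ for every $R\in[1,\kappa]$, and (1) is at least $b$. ∎

### A.5 Proof of Theorem 2

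*The inequality.* Only $v(\kappa^{2H+1})\le v_{\det}(\kappa)$ needs proof. Fix $b=v_{\det}(\kappa)$ and write $G_t=G_t(h_t,b)$, so that $G_0=0$. Let $c_t=\kappa$ if $G_t<0$, and $c_t=1$ otherwise. Put

$$U_t=G_t/c_t=\max(G_t,G_t/\kappa).$$

Then $U_0=0$ and $U_{H+1}=Y-b$.

For $t=0,\dots,H$, define kernels $q_{t+1}=(c_{t+1}/\bar c)\,p_{t+1}$. Here $\bar c=\int c_{t+1}\,dp_{t+1}\in[1,\kappa]$ depends on the current history and treatment. For every treatment,

$$\int U_{t+1}\,dq_{t+1}=\frac1{\bar c}\int G_{t+1}\,dp_{t+1}\le\frac{G_t}{\bar c}\le U_t.$$

So every policy has value at most $b$ under $q$.

Set $w_1=\kappa^Hc_1$, $w_0=\int w_1\,dp_1$, and $w_{t+1}=w_tc_{t+1}/\bar c$ for $t=1,\dots,H$. These weights satisfy (2), and $w_{H+1}/w_0$ is the likelihood ratio of $q$ to $p$. We have $w_1\in\{\kappa^H,\kappa^{H+1}\}$, and each of the $H$ later factors lies in $[1/\kappa,\kappa]$. Hence all weights lie in $[1,\kappa^{2H+1}]$, and Proposition 1 gives the claim.

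*The extremal trial.* Choose $\gamma\in(1,\kappa)$ with $\gamma^{2H+1}>\kappa'$. Let $X_1$ be uniform on $\{+,-\}$. Let $X_2,\dots,X_{H+1}$ be independent Bernoulli$(\varepsilon)$ variables under all treatments. Set

$$g_+=\varepsilon+\gamma(1-\varepsilon),\qquad g_-=\varepsilon+(1-\varepsilon)/\gamma,$$

and fix $\varepsilon>0$ so small that $\gamma g_+^H>\kappa'g_-^H$.

Let $D_0=\gamma$ if $X_1=+$, and $D_0=-1$ otherwise. Define

$$D_t=D_{t-1}X_{t+1}\,g_{X_1}/\varepsilon,\qquad\xi_0=D_0,\qquad\xi_t=D_t-D_{t-1}.$$

Call the ratio of the expected positive part to the expected negative part the *gain–loss ratio*. For $\xi_0$, it is $\gamma$. For $t\ge1$ and given $D_{t-1}=z$, the two expected parts of $\xi_t$ are

$$\big(\gamma(1-\varepsilon)z,\ (1-\varepsilon)z\big)\ \text{ if }z>0,\qquad\big((1-\varepsilon)|z|,\ (1-\varepsilon)|z|/\gamma\big)\ \text{ if }z<0.$$

So $\xi_t$ has gain–loss ratio $\gamma$ conditionally on either value of $X_1$. With $T_t\in\{0,1\}$ and a large constant $M$, let

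$$Y=\xi_0+\sum_{t=1}^HM^t\,T_1\cdots T_t\,\xi_t.$$

*Deterministic policies fail.* For $t\ge2$, the increment $\xi_t$ vanishes unless $X_2=\dots=X_t=1$. Under a deterministic policy, we therefore have $Y=\sum_{t\le j(X_1)}M^t\xi_t$ for two integers $j(+),j(-)\in\{0,\dots,H\}$. Let $j$ be the larger one. As $M\to\infty$,

$$M^{-j}Y\to\xi_j\,\mathbf 1\{j(X_1)=j\}.$$

The limit is nonzero and has gain–loss ratio $\gamma<\kappa$. There are finitely many pairs $(j(+),j(-))$. Hence $G_0(0)<0$ for large $M$, which means $v_{\det}(\kappa)<0$.

*A randomized policy succeeds.* Let $\pi$ treat with probability $1/M$ at every stage, and let $\mathbb E^{1}$ refer to always treating. Take any weight process at level $\kappa'$. Since $\xi_t$ is a function of $h_{t+1}$, condition (2) gives

$$\mathbb E^\pi[w_{H+1}M^tT_1\cdots T_t\,\xi_t]=\mathbb E^{1}[w_{t+1}\xi_t]=\mathbb E^{1}[w_{H+1}\xi_t].$$

Summing over $t=0,\dots,H$ yields

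$$\mathbb E^\pi[w_{H+1}Y]=\mathbb E^{1}[w_{H+1}D_H]\ge\mathbb E^{1}\varphi_{\kappa'}(D_H)=\tfrac12\big(\gamma g_+^H-\kappa'g_-^H\big)>0.$$

Since $w_0\le\kappa'$, it follows that $\underline V_{\kappa'}(\pi)>0$. ∎

### A.6 Proof of Theorem 3

Write $v=v(\kappa)$, and note that $\kappa-1=s(1+\sqrt\kappa)^2$.

*The bound involving $y_-$.* Shift the outcomes so that $y_-=0$. If $v_{\det}=0$, every policy has trial value $0$, and so $v=0$. Otherwise, rescale so that $v_{\det}=1$. We show by backward induction that, for $b\in I$,

$$W_t(h,b)+\kappa b\le(1+sb)\,\big(G_t(h,1)+\kappa\big).$$

At $t=H+1$, this reads

$$y+(\kappa-1)\min(y,b)\le(1+sb)\big(y+(\kappa-1)\min(y,1)\big).$$

Let $z=\min(y,b)$. The inequality is clear if $z\le1$. If $z>1$, it suffices to show that $(\kappa-1)(z-1)\le sz(z+\kappa-1)$. This follows from

$$z(z+\kappa-1)-(1+\sqrt\kappa)^2(z-1)=(z-1-\sqrt\kappa)^2\ge0.$$

For the induction step, integration gives $F_t(h,a,b_a)+\kappa b_a\le(1+sb_a)(G_t(h,1)+\kappa)$ for every $a$. The right-hand side is affine in $b_a$, so averaging with $\lambda$ proves the claim at $t$. Integrating over $X_1$ at $b=v$ gives $\kappa v\le(1+sv)\kappa$. That is, $v-v_{\det}\le sv$.

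*The bound involving $y_+$.* Shift so that $y_+=0$. The case $v_{\det}=0$ is trivial, so rescale to $v_{\det}=-1$. We show that, for $-u\in I$,

$$u-W_t(h,-u)\ge(1-su)_+\,\big(1-G_t(h,-1)\big).$$

The last factor is nonnegative because $\varphi(y+1)\le1$. At $t=H+1$, with loss $\ell=-y$, the claim reads

$$\ell+(\kappa-1)(\ell-u)_+\ge(1-su)_+\big(\ell+(\kappa-1)(\ell-1)_+\big).$$

Let $z=\min(\ell,u)$. The claim is clear if $z\le1$ or $su\ge1$. Otherwise, it suffices to show that $(\kappa-1)(z-1)\le sz(\kappa z-\kappa+1)$. This follows from

$$z(\kappa z-\kappa+1)-(1+\sqrt\kappa)^2(z-1)=(\sqrt\kappa\,z-1-\sqrt\kappa)^2\ge0.$$

The induction step is as before, now using Jensen's inequality for $u\mapsto(1-su)_+$. Integrating over $X_1$ at $u=|v|$ gives $|v|\ge1-s|v|$. That is, $v-v_{\det}\le s|v|$.

*Tightness for $Y\ge0$.* Let $L=1+\sqrt\kappa$. A recognizable fraction $1/L$ of subjects has outcome $0$ under both treatments. For the others, a safe treatment gives $L$. A risky treatment gives $J$ with probability $\varepsilon$ and $0$ otherwise, where $\varepsilon(J+\kappa-1)=\kappa+\sqrt\kappa$.

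Every deterministic policy satisfies $\mathbb E[Y+(\kappa-1)\min(Y,1)]=\kappa$, so $v_{\det}=1$.

Fix $0<b<L/2$. In the second group, choose the safe treatment with probability $b/L$ and benchmark $L$. Otherwise choose the risky one with benchmark $0$. Keep benchmark $b$ in the first group. As $\varepsilon\to0$,

$$\mathbb E^\pi\varphi(Y-B_1)=\Big(1-\frac1L\Big)\Big(1-\frac bL\Big)\varepsilon J-\frac{\kappa b}{L}\ \longrightarrow\ \kappa\Big(1-\frac{2b}{L}\Big)>0.$$

By Lemma 1, $\liminf v\ge L/2=(1+\sqrt\kappa)/2$.

*Tightness for $Y\le0$.* Use the same construction with $L=1+1/\sqrt\kappa$ and outcomes $-L$ and $-J$, where $\varepsilon(\kappa J-\kappa+1)=1+\sqrt\kappa$. Every deterministic policy satisfies $\mathbb E[|Y|+(\kappa-1)(|Y|-1)_+]=1$, so $v_{\det}=-1$.

Start from benchmark $-u$ with $L/2<u<L$. In the second group, choose the safe treatment with probability $u/L$ and benchmark $-L$. Otherwise choose the risky one with benchmark $0$. Then

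$$\mathbb E^\pi\varphi(Y-B_1)=\frac uL-\Big(1-\frac1L\Big)\Big(1-\frac uL\Big)\kappa\varepsilon J\ \longrightarrow\ \frac{2u}{L}-1>0.$$

Hence $\limsup|v|\le L/2=(1+\sqrt\kappa)/(2\sqrt\kappa)$. ∎

### A.7 Proof of Theorem 4

Let $1\le\gamma<\gamma'$. The increasing affine map from $[1,\gamma']$ onto $[1,\gamma]$ turns a weight process $w$ into a weight process $\tilde w$ with $\tilde w\le w\le(\gamma'/\gamma)\tilde w$. (For $\gamma=1$, take $\tilde w=1$.) Since $Y\ge0$,

$$\frac{\gamma}{\gamma'}\,\underline V_\gamma(\pi)\le\underline V_{\gamma'}(\pi)\le\underline V_\gamma(\pi). \tag{7}$$

We may assume that $v(1)>0$. Then $v$ is positive, continuous and nonincreasing.

*The logarithmic bound.* Let $L=\ln\kappa$. For $x\in[0,L]$, let $\pi_x$ be optimal at level $e^x$. By (7),

$$\frac{\underline V_{e^{x'}}(\pi_x)}{v(e^{x'})}\ge k(x,x'):=\frac{v(e^x)}{v(e^{x'})}\min(1,e^{x-x'}).$$

Note that $k(x,x')k(x',x)=e^{-|x-x'|}$. For any probability measure $\mu$ on $[0,L]$, the arithmetic–geometric mean inequality gives

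$$\max_x\int k(x,x')\,\mu(dx')\ge\iint k\,d\mu\,d\mu\ge\iint e^{-|x-x'|/2}\,d\mu\,d\mu.$$

The kernel $e^{-|x-x'|/2}$ is positive definite. Let $\omega=\frac12(\delta_0+\delta_L)+\frac14\mathrm{Leb}$, the weighting that appears in the magnitude of an interval [23]. Direct integration shows that $\int e^{-|x-x'|/2}\,\omega(dx')=1$ for all $x\in[0,L]$. The Cauchy–Schwarz inequality for this kernel then gives

$$1\le\Big(1+\frac L4\Big)\iint e^{-|x-x'|/2}\,d\mu\,d\mu.$$

By the minimax theorem for continuous games on a square, some probability measure $\nu$ satisfies $\int k(x,x')\,\nu(dx)\ge(1+L/4)^{-1}$ for all $x'$. By uniform continuity, a finitely supported $\nu$ comes arbitrarily close. The guarantee of a lottery is at least the average of the guarantees. Hence $C(\kappa)\le1+L/4$.

*The asymptotic upper bound.* Let $\kappa\ge2$, let $N\ge1$ be an integer, and set $r=(\kappa-1)^{1/N}$ and $\gamma_j=1+r^j$. Let $\pi^{(0)}$ maximize the trial value. Let $\pi^{(j)}$ be optimal at level $\gamma_j$ for $1\le j<N$. Use $\pi^{(0)}$ with probability $(1+r)/(N+r)$, and each other $\pi^{(j)}$ with probability $1/(N+r)$.

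If $\gamma\le\gamma_1$, then (7) gives $\underline V_\gamma(\pi^{(0)})\ge v(\gamma)/(1+r)$. So $\pi^{(0)}$ alone contributes at least $v(\gamma)/(N+r)$.

Now let $\gamma\in[\gamma_j,\gamma_{j+1}]$ with $1\le j<N$, and let $w$ be a weight process at level $\gamma$. Then $(w+r-1)/r$ is a weight process at level $\gamma_j$. Therefore

$$\mathbb E^{\pi^{(j)}}[w_{H+1}Y]+(r-1)\,\mathbb E^{\pi^{(j)}}[Y]\ge(w_0+r-1)\,v(\gamma_j)\ge w_0\,v(\gamma).$$

Moreover, $\mathbb E^{\pi^{(j)}}[Y]\le\mathbb E^{\pi^{(0)}}[Y]\le\mathbb E^{\pi^{(0)}}[w_{H+1}Y]$. So $\pi^{(0)}$ and $\pi^{(j)}$ together contribute at least $v(\gamma)/(N+r)$. The other policies contribute nonnegative amounts. This proves

$$C(\kappa)\le N+(\kappa-1)^{1/N}.$$

For fixed $\delta>0$, take $N=\lceil(1+\delta)\ln\kappa/\ln\ln\kappa\rceil$. The second term is then at most $(\ln\kappa)^{1/(1+\delta)}=o(N)$. Letting $\delta\to0$ gives the upper bound.

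*The lower bound.* Take one stage, no covariates, and $N\ge3$ treatments. Put

$$A=\ln N,\qquad K=N\ln N,\qquad z_j=A^{-j},\qquad u_j=\tfrac12K^{-j},\qquad\gamma_j=\frac1{z_ju_j}.$$

With $U$ uniform on $[0,1]$ in the trial, let

$$Y(j)=z_j\,\mathbf 1\{U>u_j\}+2\cdot\mathbf 1\{U>1/2\},\qquad j=1,\dots,N.$$

Since $\mathbb E\varphi_{\gamma_j}(Y(j)-z_j)=1-\gamma_ju_jz_j=0$, we have $v(\gamma_j)\ge z_j$.

A policy is a distribution $\lambda$ on the treatments. Consider the population with weight $\gamma_j$ on $\{U\le u_{j-1}\}$ and weight $1$ elsewhere. On this event, $Y(i)=0$ for $i<j$ and $Y(i)\le z_i$ for $i\ge j$. Its weighted mass is $\gamma_ju_{j-1}=K/z_j$. Its complement contributes at most $2$ to the weighted outcome. Thus

$$\frac{\underline V_{\gamma_j}(\lambda)}{v(\gamma_j)}\le\sum_{i\ge j}\lambda_iA^{j-i}+\frac2K.$$

The average of the right-hand side over $j$ is at most $\frac{A}{(A-1)N}+\frac2K=(1+o(1))/N$.

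All levels $\gamma_j$ lie in $[1,\kappa]$ if $2(N\ln^2N)^N\le\kappa$. The largest such $N$ is $(1+o(1))\ln\kappa/\ln\ln\kappa$. ∎

### A.8 Proof of Theorem 5

*Part 1.* Let $\xi=\varphi(Y-B_H)\in[-\kappa,1]$ for the benchmarks of $\hat\pi$. Let $f$ and $\hat f$ be densities of $P^{\hat\pi}$ and $\hat P^{\hat\pi}$ with respect to a common measure.

By construction, $\int\xi\hat f=0$. Since $(\xi+\kappa)(1-\xi)\ge0$, this implies $\int\xi^2\hat f\le\kappa$. By the Cauchy–Schwarz inequality,

$$\int\xi f=2\int\xi\sqrt{\hat f}\,\big(\sqrt f-\sqrt{\hat f}\big)+\int\xi\,\big(\sqrt f-\sqrt{\hat f}\big)^2\ge-\Delta,\qquad\Delta=2\sqrt\kappa\,\rho+\kappa\rho^2.$$

The benchmark condition does not involve the kernels. So Lemma 1 gives $\underline V_\kappa(\hat\pi)\ge\hat v-\Delta$. Exchanging $p$ and $\hat p$ gives $\hat v\ge v(\kappa)-\Delta$. The total loss is therefore at most $\min(1,2\Delta)\le5\sqrt\kappa\,\rho$.

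*Part 2.* For $N\sim\mathrm{Bin}(n,\mu)$ with $\mu>0$, we have $\mathbb E[1/(N+1)]\le1/((n+1)\mu)$. Together with $\mathrm{KL}\le\chi^2$, this shows that the add-one estimate from $N$ draws on $m$ points satisfies

$$\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\le\frac{N+m}{N+1}-1=\frac{m-1}{N+1}.$$

The number of visits to $(x,a)$ at stage $t$ is binomial with parameter $\mu_t(x,a)=P^e(X_t=x,T_t=a)$. The squared Hellinger distance is at most the KL divergence. The chain rule and the coverage condition thus give

$$\rho^2\le\mathrm{KL}(p_1\|\hat p_1)+C_0\sum_{t,x,a}\mu_t(x,a)\,\mathrm{KL}\big(p_{t+1}(\cdot\mid x,a)\,\|\,\hat p_{t+1}(\cdot\mid x,a)\big).$$

Taking expectations and using $C_0\ge1$,

$$\mathbb E\rho^2\le\frac{(m-1)(1+C_0H|\mathcal A|m)}{n+1}\le\frac{C_0H|\mathcal A|m^2}{n}.$$

Part 1 and Jensen's inequality give the stated bound.

If $Y$ depends only on $X_{H+1}$, every function in (4) depends on the history only through the current state. Each is piecewise linear, with knots among the at most $m$ outcome values and the endpoints of $I$. Each of the $Hm|\mathcal A|$ functions $F_t$ costs $O(m^2)$ operations, and each concave envelope costs $O(m|\mathcal A|)$. ∎
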